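# Repeated simulation based policy iteration for optimal stopping – worst case loss and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact policy iteration never lowers the value of an exercise policy, and it solves a stopping problem with horizon $T$ in $T$ rounds. We ask what remains of these properties when every continuation value is replaced by the mean of $M$ fresh inner simulations. For cash-flows in $[0,1]$, the largest possible loss after $k\le T$ rounds is of exact order $\min\{1,\sqrt{k\log(eT/k)/M}\}$. We then study the limit of the iteration when $T\to\infty$ and $M/T\to\lambda\in(0,\infty)$. Here the cash-flow is an Itô process whose drift and nondegenerate volatility are bounded, uniformly continuous functions of time and of a multidimensional Brownian motion, and the region of positive drift is nonempty and connected at each time. For all but countably many $\lambda$, the value converges to the price of an American option with a possibly shortened maturity. This maturity is the last time at which $\lambda$ times the largest squared positive Sharpe ratio exceeds $\max_{z>0}z^2\Phi(-z)\approx0.1657$.

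**Key words.** Optimal stopping, Policy iteration, Nested simulation, Phase transition

**AMS subject classifications.** 60G40, 65C05, 60H35, 91G60

## 1. Introduction.

Policy iteration, which originates with Howard [10], is attractive for high-dimensional stopping problems because it only asks for expected payoffs of a given policy, and these can be simulated. Kolodko and Schoenmakers [11] showed for a class of such iterations that the values increase and reach the Snell envelope after finitely many rounds. Bender and Schoenmakers [4] proved that, for a fixed horizon, the shortfall caused by approximate conditional expectations vanishes with the approximation error. Belomestny, Ladkau and Schoenmakers [3] analyzed a single round based on $M$ inner trajectories. For a fixed horizon $T$ they obtained a bias of order $M^{-\alpha/2}$ under a margin condition and of order $M^{-1}$ under smoothness conditions, and they built a multilevel estimator on these rates.

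The simulated policy of [3] is again an exercise policy, although a randomized one, so the construction can be applied to its own output. In this paper we ask where this leads for a given $M$. How much can a sequence of simulated "improvements" destroy, and what does it converge to?

General error bounds for approximate dynamic programming take the errors of the individual steps as given and accumulate them. See [6] for policy iteration, [5] for regression in option pricing, and [9] for a rollout bound that is sharp against arbitrary errors. In our setting, adding the worst case losses of $k$ rounds gives $k\sqrt{\log(eT)/M}$. However, the simulation errors are generated by the policies themselves, and they cannot be large in every round. For cash-flows in $[0,1]$ we find the exact order $\min\{1,\sqrt{k\log(eT/k)/M}\}$, with no margin or smoothness assumption (Theorem 3.1). In particular, the limit policy is nearly optimal for all such problems if and only if $M/T$ is large.

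Our second result describes the critical regime $M/T\to\lambda$ for cash-flows driven by a Brownian motion in any dimension (Theorem 4.1). We assume bounded, uniformly continuous coefficients, nondegenerate volatility, and a nonempty connected region of positive drift. For all but countably many $\lambda$ the iteration then prices an American option whose maturity is an explicit function of $\lambda$. With time independent coefficients, the limit jumps from the payoff of immediate exercise to the correct price at one value of $\lambda$.

We are not aware of earlier results of either kind. Wang and Zhou [17] found suboptimal limits of a policy iteration for stopping, but there the evaluation is exact and the cause is a rapidly growing cap on the stopping intensity. The phase transition in [15] concerns perturbed thresholds for i.i.d. rewards. Our limit policy may be viewed as a sequential relative of the sampling equilibria of [14].

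The paper is organized as follows. Section 2 defines the iteration, Section 3 treats the worst case loss, and Section 4 the phase transition. The proofs are collected in Section 5, and two auxiliary inequalities are given in an Appendix.

## 2. Repeated simulation based policy iteration.

Let $X_0,\dots,X_T$ be a Markov chain with deterministic initial state, and let $Z_j=Z_j(X_j)$ be an integrable cash-flow. We write $\mathbb E_j$ for the expectation given $X_0,\dots,X_j$, and $Y_0^*=\sup_\tau\mathbb EZ_\tau$.

**Definition 2.1.** *A **policy** is a family $p=(p_j)$ of measurable functions of the state with values in $[0,1]$ and $p_T=1$. Given independent uniform variables $\upsilon_j$ ("coins"), independent of $X$, date $j$ is **marked** if $\upsilon_j\le p_j(X_j)$. The first marked date in $\{j,\dots,T\}$ is denoted by $\tau_j$, and*
$$Y_j^p:=\mathbb E_jZ_{\tau_j},\qquad C_j^p:=\mathbb E_jZ_{\tau_{j+1}}\quad(j<T),\qquad C^p_T:=Z_T .$$

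The consistent Markovian stopping families of [3] correspond to policies with values in $\{0,1\}$. With $g_j=C_j^p-Z_j$ we have $Y_j^p-Z_j=(1-p_j)g_j$ and $\mathbb E_jY^p_{j+1}-Y^p_j=p_jg_j$. Hence, for every stopping time $\tau$,
$$\mathbb EZ_\tau-Y_0^p=\mathbb E\Big[\sum_{j<\tau}p_jg_j-(1-p_\tau)g_\tau\Big].\tag{2.1}$$
This is the usual performance difference identity; cf. [17, (3.7)] in continuous time.

**Definition 2.2.** *Let $\mathcal C^p_{j,M}$ be the mean of $M$ independent copies of $Z_{\tau_{j+1}}$ given $X_j=x$, each with its own trajectory and its own coins. The **simulated improvement** of $p$ is the policy*
$$(\mathcal I_Mp)_j(x):=\mathbb P\big(Z_j(x)>\mathcal C^p_{j,M}\big),\qquad j<T.\tag{2.2}$$
*We set $q^{(0)}=p$ and $q^{(k)}=\mathcal I_Mq^{(k-1)}$, and write $Y^{(k)}$, $C^{(k)}$ for the associated processes.*

In [3] the inner trajectories of different dates are conditionally independent. So $q^{(1)}$ describes the rule $\widehat\tau_{j,M}$ of that paper, and $Y_0^{(1)}=\widehat Y_{0,M}$.

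The function $(\mathcal I_Mp)_j$ depends only on $p_{j+1},\dots,p_T$. By backward induction, $\mathcal I_M$ has a unique fixed point $q^{(\infty)}$, and $q^{(k)}=q^{(\infty)}$ for all $k\ge T$ and all inputs $p$. We call $q^{(\infty)}$ the *limit policy* and denote its value by $Y^{(\infty)}$.

## 3. Worst case loss.

Let
$$\Delta(k,T,M):=\sup\big(Y_0^{(0)}-Y_0^{(k)}\big),$$
where the supremum runs over all Markov chains, all cash-flows with values in $[0,1]$ and all input policies.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that for all $M\ge1$ and $1\le k\le T$,*
$$c\,\min\Big\{1,\sqrt{\frac{k\log(eT/k)}M}\Big\}\le\Delta(k,T,M)\le\min\Big\{1,\,21\sqrt{\frac{k\log(eT/k)}M}\Big\}.$$
*The lower bound holds already for a chain with two states and an optimal input policy.*

Taking $k=T$ and an optimal input, we obtain the following.

**Corollary 3.2.** *The supremum of $Y_0^*-Y_0^{(\infty)}$ over all problems with cash-flows in $[0,1]$ is of exact order $\min\{1,\sqrt{T/M}\}$.*

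The dependence of the limit on $T$ is due to the threshold in (2.2), and a small shift reduces it considerably.

**Proposition 3.3.** *Let $Z_j\in[0,1]$, and replace the test in (2.2) by $Z_j>\mathcal C^p_{j,M}+\eta$ with $\eta=\sqrt{\log T/(2M)}$. The resulting limit policy $q$ satisfies $Y_0^*-Y_0^q\le\eta+M^{-1/2}$.*

**Discussion.** To keep the worst case loss below a small $\epsilon$, one round requires $M\asymp\epsilon^{-2}\log(eT)$, while the full iteration requires $M\asymp\epsilon^{-2}T$. The growth in $k$ is sublinear because a policy that stops soon has a small variance, which makes the tests of the next round more accurate. Proposition 3.3 concerns the limit only. It makes no claim about the intermediate policies of the shifted iteration.

## 4. Phase transition in a diffusion model.

Let $W$ be a standard Brownian motion in $\mathbb R^d$ and
$$Z(t)=Z(0)+\int_0^t\mu(s,W_s)\,ds+\int_0^t\sigma(s,W_s)\cdot dW_s,\qquad0\le t\le1 .$$
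We use the following assumptions.

**(A1)** The functions $\mu$ and $\sigma$ are bounded and uniformly continuous on $[0,1]\times\mathbb R^d$, and $\inf|\sigma|>0$.

**(A2)** For each $t\in(0,1)$ the set $D_t=\{x:\mu(t,x)>0\}$ is nonempty and connected.

The drift may change sign, so the optimal exercise boundary is in general nontrivial. Put $h=1/T$, $t_j=jh$, $Z_j=Z(t_j)$ and $X_j=(W_{t_j},Z_j)$. Let
$$U(t):=\sup_{\tau\le t}\mathbb EZ(\tau)$$
be the American price with maturity $t$. It is Lipschitz in $t$. With $\Phi$ the standard normal distribution function, define
$$\lambda_*:=\max_{z>0}z^2\Phi(-z)\approx0.1657,\qquad\rho(t):=\sup_x\frac{\mu^+(t,x)^2}{|\sigma(t,x)|^2}.$$
Under (A1) the function $\rho$ is continuous. With $\sup\varnothing:=0$, set
$$t^-_\lambda:=\sup\{t\in[0,1]:\lambda\rho(t)>\lambda_*\},\qquad t^+_\lambda:=\sup\{t\in[0,1]:\lambda\rho(t)\ge\lambda_*\}.$$
We have $t^-_\lambda\le t_\lambda^+\le t^-_{\lambda'}$ for $\lambda<\lambda'$. Hence $t^-_\lambda=t^+_\lambda$ for all but countably many $\lambda$.

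**Theorem 4.1.** *Assume* (A1) *and* (A2)*, and let $T\to\infty$ with $M/T\to\lambda\in(0,\infty)$. Then*
$$U(t_\lambda^-)\le\liminf Y_0^{(\infty)}\le\limsup Y_0^{(\infty)}\le U(t_\lambda^+).$$
*In particular, $Y_0^{(\infty)}\to U(t_\lambda^-)$ for all but countably many $\lambda$. The upper bound does not require* (A2).

**Corollary 4.2.** *Suppose in addition that $\mu$ and $\sigma$ do not depend on time, so that $\rho$ is constant.*

(i) *If $\lambda\rho<\lambda_*$, then the expected number of dates before exercise stays bounded, and $Y_0^{(\infty)}\to Z(0)$.*

(ii) *If $\lambda\rho>\lambda_*$, then $Y_0^{(\infty)}\to U(1)$.*

**Example.** For $Z(t)=t/4+W_t$ it is optimal to wait until maturity. The limit policy exercises almost at once if $\lambda<16\lambda_*\approx2.65$, and it is asymptotically optimal if $\lambda>16\lambda_*$. For $\mu=e^{-t}$ and $\sigma=1$, the effective maturity is $\frac12\log(\lambda/\lambda_*)$, truncated to $[0,1]$.

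**Discussion.** The origin of $\lambda_*$ can be seen informally for constant coefficients with $\mu>0$. If the policy waits $n$ dates on average, an inner gain has mean $\mu hn$ and variance about $|\sigma|^2hn$. The test then stops with probability about $\Phi(-\sqrt{\lambda\rho n})$, so one step backward in time acts as
$$n\longmapsto n+1-n\,\Phi\big(-\sqrt{\lambda\rho n}\big).$$
This map has a fixed point exactly when $\lambda\rho\le\lambda_*$. At such a point early exercise sustains itself: the inner trajectories stop too soon to reveal the drift.

For variable coefficients it is the *supremum* over $x$ that matters, even if it is attained where $W$ is unlikely to go. Long waiting times start at one place and spread, backward in time, through any compact part of the region of positive drift in vanishing time. This resembles front propagation for bistable reaction-diffusion equations [1].

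**Concluding remarks.** In case (i) of Corollary 4.2 the stopped cash-flow tends to $Z(0)$ in $L^2$. A multilevel correction between two subcritical sample sizes therefore has vanishing mean and variance, although both levels miss the whole time value $U(1)-Z(0)$.

Theorem 4.1 describes the policy toward which the iteration moves. It does not address the cost of simulating that policy, which grows rapidly with the nesting depth. Also, (A1) excludes payoffs that are constant on an open set, such as a put out of the money. Theorem 3.1 applies to such payoffs when they are bounded.

## 5. Proofs.

### 5.1. Proof of Theorem 3.1: upper bound.

Put $a=k\log(eT/k)/M$. We may assume $a\le1$. Note that $\log(eT)/M\le a$.

We run the policies one after another along a single trajectory. Let $\nu_1$ be the first date marked by $q^{(k)}$. For $1\le i\le k$, let $\nu_{i+1}$ be the first date after $\nu_i$ marked by $q^{(k-i)}$, with $\nu_{i+1}=T$ if $\nu_i=T$. Set
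$$\gamma_i:=C^{(k-i)}_{\nu_i}-Z_{\nu_i},\qquad G:=\mathbb E\sum_{i=1}^k\gamma_i^+ .$$
The next lemma combines a total variance argument, in the spirit of [2], with an entropy bound on selection bias, in the spirit of [16].

**Lemma 5.1.** *We have $G\le9\sqrt a$. The same holds if the construction starts at any date and state.*

*Proof.* Condition on the history up to $\nu_i<T$. Then $Z_{\nu_{i+1}}$ has the law of the inner payoffs in the test that defines $q^{(k-i+1)}_{\nu_i}$. Its mean is $Z_{\nu_i}+\gamma_i$. Let $s_i^2$ be its variance, and let $\ell_i=-\log q^{(k-i+1)}_{\nu_i}(X_{\nu_i})$. If $\nu_i=T$, then $\gamma_i=s_i=\ell_i=0$.

For $\gamma_i>0$, Bernstein's inequality gives $\ell_i\ge M\gamma_i^2/(2s_i^2+2\gamma_i/3)$. Hence
$$\gamma_i^+\le\sqrt{2s_i^2\ell_i/M}+2\ell_i/(3M).\tag{5.1}$$

The vector $(\nu_1,\dots,\nu_k)$ takes at most $\sum_{i\le k}\binom Ti\le(eT/k)^k$ values. Given the entire path $X$, the probability of its realized value is at most $\exp(-\sum_i\ell_i)$. So $\mathbb E\sum_i\ell_i$ is bounded by the conditional entropy of this vector, and
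$$\mathbb E\sum_i\ell_i\le k\log(eT/k)=Ma.$$

The conditional mean of $(1-Z_{\nu_{i+1}})^2$ is
$$(1-Z_{\nu_i}-\gamma_i)^2+s_i^2\ge(1-Z_{\nu_i})^2-2\gamma_i^++s_i^2 .$$
Summing over $i$ gives $\mathbb E\sum_is_i^2\le1+2G$. By (5.1) and the Cauchy–Schwarz inequality,
$$G\le\sqrt{2a(1+2G)}+\tfrac23a\le\sqrt{2a}+\tfrac12G+\tfrac83a .$$
Since $a\le1$, the claim follows. A later start only reduces the number of values of the vector. ■

**Lemma 5.2.** *If $q=\mathcal I_Mp$ for some policy $p$, then $Y_j^q\ge\max(Z_j,C_j^p)-12\sqrt a$ for all $j$.*

*Proof.* Let $g_j=C_j^p-Z_j$. We first claim that
$$(1-q_j)g_j^-\le3q_j/\sqrt M.\tag{5.2}$$
Suppose $g_j<0$ and put $S=M(\mathcal C^p_{j,M}-C^p_j)$, which has variance at most $M/4$. If $S=0$ a.s., then $q_j=1$. Otherwise Markov's inequality and Lemma 6.1 give
$$Mg_j^-(1-q_j)\le\mathbb E_jS^+\le2\sqrt{3M/4+1}\;\mathbb P_j(S<0)\le3\sqrt M\,q_j,$$
which is (5.2).

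Now let $\delta_j=\max(Z_j,C_j^p)-Y_j^q$, so that $\delta_T=0$. Since $Y^p_{j+1}\le\max(Z_{j+1},C^p_{j+1})$,
$$\begin{aligned}\delta_j&=q_jg_j^++(1-q_j)g_j^-+(1-q_j)(C_j^p-C_j^q)\\&\le q_j\big(g_j^++3/\sqrt M\big)+(1-q_j)\,\mathbb E_j\delta_{j+1}.\end{aligned}$$
Thus $\delta_j\le\mathbb E_jg^+_{\tau_j}+3/\sqrt M$, where $\tau_j$ belongs to $q$. Lemma 5.1 with $k=1$ bounds the first term by $9\sqrt{\log(eT)/M}\le9\sqrt a$. ■

To compare $q^{(k)}$ with the input, let $m_j=k-\#\{i\le k:\nu_i<j\}$ be the index of the policy in force at date $j$, and put $R_j=Y_j^{(m_j)}$. Let $\theta$ be the stopping time of the input policy, generated with an independent set of coins. Let $\mathcal H_j$ be generated by $X_0,\dots,X_j$ and all coins of dates before $j$. On $\{m_j=m\}$ with $m\ge1$ and $j<T$,
$$\mathbb E[R_{j+1}\mid\mathcal H_j]=q_j^{(m)}C_j^{(m-1)}+(1-q_j^{(m)})C_j^{(m)}=R_j+q_j^{(m)}\big(C_j^{(m-1)}-Z_j\big).$$
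This identity is unchanged if we also condition on the coin of $\theta$ at date $j$. Summing up to $\zeta=\theta\wedge(\nu_k+1)$ gives $\mathbb ER_\zeta\le Y_0^{(k)}+G$.

On $\{\theta\le\nu_k\}$ we have $\zeta=\theta$ and $m_\zeta\ge1$, so $R_\zeta\ge Z_\theta-12\sqrt a$ by Lemma 5.2. On the event $\{\nu_k+1=j\le\theta\}\in\mathcal H_j$ we have $R_\zeta=Y_j^{(0)}=\mathbb E[Z_\theta\mid\mathcal H_j]$. Therefore $\mathbb ER_\zeta\ge Y_0^{(0)}-12\sqrt a$, and Lemma 5.1 yields $Y_0^{(0)}-Y_0^{(k)}\le21\sqrt a$.

### 5.2. Proof of Theorem 3.1: lower bound.

Let $\mathcal E$ be standard exponential, $t_j=j/T$ and $0<\epsilon\le1/2$. Define
$$X_j=\mathbf 1_{\{\mathcal E>t_j\}},\qquad Z_j=1-X_j\,e^{(1-\epsilon)t_j-1}\in[0,1].$$
Then $Z$ is a submartingale, so the input policy that waits until $T$ is optimal.

Once the chain is in state $0$, the payoff is $1$. So only the stopping probabilities in state $1$ matter, and we denote them by $q_j$. Let $\vartheta_j$ be the first $i\ge j$ with $\upsilon_i\le q_i$. It is independent of $\mathcal E$, and
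$$Y_0^*-Y_0^q=e^{-1}\,\mathbb E\big[e^{-\epsilon\vartheta_0/T}-e^{-\epsilon}\big]\ge\tfrac12e^{-3/2}\,\epsilon\;\mathbb P(\vartheta_0\le T/2).\tag{5.3}$$

We claim that for every policy $q$ and $j<T$,
$$(\mathcal I_Mq)_j\ge c_0\exp\big(-2\epsilon^2M\,\mathbb E[\vartheta_{j+1}-j]/T\big),\qquad c_0=28^{-2}.\tag{5.4}$$
Condition on the values $d_1,\dots,d_M\in(0,1]$ of $(\vartheta_{j+1}-j)/T$ on the inner trajectories. The test stops if and only if
$$S:=\sum_{m=1}^M\big(e^{(1-\epsilon)d_m}B_m-1\big)>0,$$
where the $B_m$ are independent Bernoulli variables with means $e^{-d_m}$.

Let $\mathbb Q$ be the law under which these means are $e^{-(1-\epsilon)d_m}$. Under $\mathbb Q$ the summands are centered and bounded by $2$, and $S$ has variance
$$v=\sum_m\big(e^{(1-\epsilon)d_m}-1\big)\ge(1-\epsilon)\sum_md_m.$$
If $v\ge1$, Lemma 6.1 gives $\mathbb Q(S>0)\ge1/28$. If $v<1$, then $\mathbb Q(S>0)\ge\mathbb Q(\text{all }B_m=1)\ge e^{-1}$. Moreover,
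$$\mathbb E\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\prod_m\Big(1+\frac{(e^{\epsilon d_m}-1)^2}{e^{d_m}-1}\Big)\le\exp\Big(2\epsilon^2\sum_md_m\Big),$$
because $e^{\epsilon u}-1\le\epsilon(e^u-1)$ and $e^u-1\le2u$ on $[0,1]$. By the Cauchy–Schwarz inequality, $\mathbb P(S>0)\ge c_0\exp(-2\epsilon^2\sum_md_m)$. Averaging over the $d_m$ with Jensen's inequality proves (5.4).

Now choose
$$n=\lceil T/k\rceil,\qquad\beta=\frac{c_0}{en},\qquad K=1+\frac e{c_0},\qquad\epsilon^2=\min\Big\{\frac14,\frac{T\log(en)}{2KnM}\Big\}.$$
We show by induction on $r$ that $q_j^{(r)}\ge\beta$ for all $j\ge T-rn$. This is clear for $r=0$. If it holds for $r$ and $T-(r+1)n\le j<T$, then under $q^{(r)}$
$$\mathbb E[\vartheta_{j+1}-j]\le n+1/\beta=Kn.$$
So (5.4) gives $q_j^{(r+1)}\ge c_0e^{-\log(en)}=\beta$.

Consequently $q^{(k)}_j\ge\beta\ge c_0/(eT)$ for all $j$, and $\mathbb P(\vartheta_0\le T/2)\ge1-e^{-c_0/(2e)}$. Since $T/k\le n\le2T/k$, we have $T\log(en)/n\ge\frac12k\log(eT/k)$. The lower bound now follows from (5.3).

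### 5.3. Proof of Proposition 3.3.

Let $g_j=C_j^q-Z_j$. We use Hoeffding's inequality and the bound $ue^{-2Mu^2}\le1/(2\sqrt M)$.

If $g_j>0$, then $q_j\le e^{-2M(g_j+\eta)^2}\le T^{-1}e^{-2Mg_j^2}$. Hence $q_jg_j^+\le1/(2T\sqrt M)$.

If $g_j^->\eta$, then $1-q_j\le e^{-2M(g_j^--\eta)^2}$. Hence in all cases $(1-q_j)g_j^-\le\eta+1/(2\sqrt M)$. Inserting both bounds into (2.1) proves the claim.

### 5.4. Proof of Theorem 4.1 and Corollary 4.2.

We write $q=q^{(\infty)}$ and $Y=Y^{(\infty)}$, and take $T$ sufficiently large throughout. Constants in $\lesssim$ do not depend on $T$, $j$ or $x$. By backward induction, $q_j$ is a function of $W_{t_j}$ alone.

For $j<T$, let $\mathbb P_{j,x}$ be the law given $W_{t_j}=x$, and put
$$N=\tau_{j+1}-j,\qquad\xi=Z_{j+N}-Z_j,\qquad n_j(x)=\mathbb E_{j,x}N,\qquad g_j(x)=\mathbb E_{j,x}\xi,$$
with $n_T=g_T=0$. We identify $(j,x)$ with $(t_j,x)$ and often omit arguments. The number $q_j(x)$ is the probability that the sum of $M$ independent copies of $\xi$ is negative, and
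$$n_j(x)=1+\mathbb E_{j,x}\big[(1-q_{j+1})\,n_{j+1}\big].\tag{5.5}$$

**Step 1: moment bounds.** Since $hN\le1$, the Burkholder–Davis–Gundy inequality gives
$$\mathbb E_{j,x}\xi^2\lesssim hn,\qquad\mathbb E_{j,x}\xi^4\lesssim\mathbb E_{j,x}(hN)^2\le hn.$$
As $M\asymp1/h$ and $n\ge1$, the fourth central moment of the sample mean is $\lesssim h^4n^2$. By Markov's inequality,
$$q\,(g^+)^4+(1-q)(g^-)^4\lesssim h^4n^2.\tag{5.6}$$
Since $n\le T$, it follows that
$$Z_j-Y_j\le(1-q_j)g_j^-\lesssim\sqrt h.\tag{5.7}$$
The gaps between consecutive marks add up to at most $T$, so
$$h\,\mathbb E\sum_{j<T}q_jn_j\le1.\tag{5.8}$$
For a set $B$ of points, let $\pi(B)=h\,\mathbb E\sum_{j<T}q_j\mathbf 1_B(j,W_{t_j})$. By (5.6), $qg^+\lesssim h(qn)^{1/2}q^{1/4}$. Hölder's inequality and (5.8) then give
$$\mathbb E\sum_{j<T}q_jg_j^+\mathbf 1_B\lesssim\pi(B)^{1/4}.\tag{5.9}$$

**Step 2: regular points.** Call $(j,x)$ with $j<T$ *regular* if $\mathbb P_{j,x}(N>\sqrt T)\le T^{-2}$.

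**Lemma 5.3.** *Fix $K,r>0$.*

(i) *Uniformly over regular points, $g=hn\,(\mu+o(1))$.*

(ii) *Uniformly over regular points with $n\le K$, $q=\Phi(-\sqrt{\lambda n}\,\mu/|\sigma|)+o(1)$.*

(iii) *Suppose $n_i(y)\le K$ for all dates $i\in[j,j+\sqrt T]$ and all $|y-x|\le r$. Then $(j,x)$ is regular, provided $T\ge T_0(K,r,d)$.*

*Proof.* At a regular point, outside an event of probability at most $2T^{-2}$, we have $hN\le\sqrt h$ and $W$ stays within $h^{1/8}$ of $x$ until $t_{j+N}$. Since $hn\ge h$, uniform continuity yields
$$\mathbb E_{j,x}\int_{t_j}^{t_{j+N}}f(s,W_s)\,ds=hn\,\big(f(t_j,x)+o(1)\big)\qquad\text{for }f=\mu,\ |\sigma|^2 .$$
This proves (i).

Further, $\mathbb E_{j,x}(hN)^2\le2h^{3/2}n$. So the drift part of $\xi$ has second moment $o(hn)$, and
$$s^2:=\operatorname{Var}_{j,x}\xi=hn\,(|\sigma|^2+o(1)),\qquad\mathbb E_{j,x}(\xi-g)^4\lesssim h^{3/2}n.$$
By the Berry–Esseen theorem [7, Ch. XVI] and the Cauchy–Schwarz inequality,
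$$\big|q-\Phi(-\sqrt M\,g/s)\big|\lesssim\frac{\mathbb E_{j,x}|\xi-g|^3}{s^3\sqrt M}\le\Big(\frac{\mathbb E_{j,x}(\xi-g)^4}{Ms^4}\Big)^{1/2}\lesssim h^{1/4}.$$
This proves (ii).

For (iii), let $b=\lceil2K\rceil$. From a point with $n\le K$, the next $b$ dates contain a mark with probability at least $1/2$. By the Markov property,
$$\mathbb P_{j,x}(N>\sqrt T)\le2^{-\lfloor\sqrt T/b\rfloor}+\mathbb P\Big(\sup_{s\le\sqrt h}|W_s|>r\Big),$$
which is at most $T^{-2}$ for large $T$. ■

**Step 3: the upper bound.** If $t_\lambda^+=1$, there is nothing to prove. Otherwise take $s\in[0,1)$ and $a\in(0,\lambda_*)$ with $\lambda\rho\le a$ on $[s,1]$. Every $s\in(t^+_\lambda,1)$ is admissible. Let $z_*$ be a maximizer in the definition of $\lambda_*$, and put $K=z_*^2/a$. Then
$$K\,\Phi(-\sqrt{aK})=\lambda_*/a>1.$$

We claim that $n_j\le K$ whenever $t_j\ge s$. This holds for $j\ge T-1$. Suppose it holds for all dates after $j$, where $j\le T-2$ and $t_j\ge s$. By Lemma 5.3, all points of date $j+1$ are regular and
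$$q_{j+1}\ge\Phi(-\sqrt{aK})-o(1)\ge1/K,$$
with $o(1)$ independent of $j$. Now (5.5) gives $n_j\le1+(1-1/K)K=K$.

With $J=\lceil sT\rceil$ we get $\mathbb E(\tau_0-J)^+\le K$. Therefore $Y_0\le U(t_J)+\|\mu\|_\infty Kh$. Letting $T\to\infty$ and then $s\downarrow t_\lambda^+$ proves the upper bound. In the situation of Corollary 4.2(i) we may take $s=0$, which proves that statement.

**Step 4: few marks occur at irregular points.** Where $\mu\le0$, rare long waits could still make $g$ positive. The next lemma shows that this effect is negligible. Its counting over scales is of the kind used for mean porous sets [12].

**Lemma 5.4.** *The set $B_1$ of points that are not regular satisfies $\pi(B_1)\lesssim1/\log T$.*

*Proof.* Declare all dates after $T$ to be marked. Let $m$ range over the $L\asymp\log T$ nonnegative integers with $2\cdot6^m\le\sqrt T$. Let $A_{j,m}$ be the event that there is no mark in $[j+6^m,\,j+2\cdot6^m]$, and put $a_m=\mathbb P_{j,x}(A_{j,m})$.

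Given $W$, these events are independent. The conditional probability of $A_{j,m}$ depends only on the values of $W$ in the corresponding window. By Lemma 6.2 and the inequality of arithmetic and geometric means,
$$\mathbb P_{j,x}(N>\sqrt T)\le\prod_ma_m^{1/4}\le\Big(\frac1L\sum_ma_m\Big)^{L/4}.$$
On $B_1$ we therefore have $\sum_ma_m\ge LT^{-8/L}\gtrsim L$. Hence
$$L\,\pi(B_1)\lesssim h\,\mathbb E\,\#\{(j,m):j<T\text{ is marked and }A_{j,m}\text{ occurs}\}.$$

For each counted pair, the window lies between two consecutive marks $u<v\le T$, with $6^m\le v-u$ and $j\le u<j+6^m$. For given $u,v,m$ there are at most $6^m$ such $j$. So a given gap accounts for at most $\frac65(v-u)$ pairs, and the total count is at most $\frac65T$. ■

**Step 5: long waits appear and spread.** Let $\mathcal D=\{(t,x):0<t<1,\ \mu(t,x)>0\}$, an open set.

**Lemma 5.5.** *For every compact $\mathcal K\subset\mathcal D$ there is a constant $\Gamma_{\mathcal K}$ such that $q\le\Gamma_{\mathcal K}/n^2$ on $\mathcal K$ for large $T$.*

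*Proof.* In this proof constants may depend on $\mathcal K$. Choose $r,\mu_0>0$ such that for all $(t,x)\in\mathcal K$ we have $t+2r<1$ and $\mu\ge2\mu_0$ on $[t,t+2r]\times\bar B(x,2r)$.

Start from $(j,x)\in\mathcal K$, and let $\theta$ be the first $i\ge1$ with $ih\ge r$ or $|W_{t_{j+i}}-x|\ge r$. Put $w=h\,\mathbb E_{j,x}[N\wedge\theta]$. Optional stopping gives $\mathbb E_{j,x}|W_{t_{j+N\wedge\theta}}-x|^2=dw$. Hence
$$\mathbb P_{j,x}(N\ge\theta)\le(r^{-1}+dr^{-2})\,w,\qquad hn\le w+\mathbb P_{j,x}(N\ge\theta)\lesssim w.$$
For $i<\theta$ and large $T$, the increment $Z_{j+i+1}-Z_{j+i}$ has conditional mean at least $\mu_0h$. Using (5.7), we get
$$\begin{aligned}g&=\mathbb E_{j,x}[Z_{j+N\wedge\theta}-Z_j]+\mathbb E_{j,x}\big[(Y_{j+\theta}-Z_{j+\theta})\mathbf 1_{\{N\ge\theta\}}\big]\\&\ge\big(\mu_0-O(\sqrt h)\big)\,w\gtrsim hn.\end{aligned}$$
Now apply (5.6). ■

Call $(t,x)\in\mathcal D$ a *waiting point* if $\sup_On\to\infty$ as $T\to\infty$ for each of its neighborhoods $O$. The waiting points form a relatively closed subset of $\mathcal D$.

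**Lemma 5.6.** *Every $(t,x)\in\mathcal D$ with $\lambda\mu(t,x)^2>\lambda_*|\sigma(t,x)|^2$ is a waiting point.*

*Proof.* Otherwise $n\le K$ on some neighborhood, along a subsequence of $T$. Choose a smaller neighborhood $O\subset\mathcal D$ on which $\lambda\mu^2/|\sigma|^2\ge a>\lambda_*$ and on which, by Lemma 5.3(iii), all points are regular. On $O$, Lemma 5.3(ii) gives
$$qn\le n\,\Phi(-\sqrt{an})+o(1)\le\lambda_*/a+o(1)\le1-\delta$$
for some $\delta>0$. By (5.5), $n_j(y)\ge\mathbb E_{j,y}[(n_{j+1}+\delta)\mathbf 1_O(t_{j+1},W_{t_{j+1}})]$.

Iterate this $L=\lceil2K/\delta\rceil$ times, starting from $(\lfloor tT\rfloor,x)$. The probability of staying in $O$ for $L$ steps tends to one. So $K\ge L\delta\,(1-o(1))\ge2K(1-o(1))$, a contradiction. ■

**Lemma 5.7.** *Let $(t,x)$ be a waiting point, and suppose $\mathcal K=[t-r,t+r]\times\bar B(x,3r)\subset\mathcal D$. Then for every $\delta\in(0,r)$ we have $n\to\infty$ uniformly on $[t-r,t-\delta]\times\bar B(x,r)$.*

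*Proof.* Fix any level $A\ge2\Gamma_{\mathcal K}$. At points of $\mathcal K$ with $n\ge A$, Lemma 5.5 gives
$$(1-q)n\ge n-\tfrac12.\tag{5.10}$$

*A family of balls.* Let $(G_m)$ be a random walk in $\mathbb R^d$ with standard normal steps, and let $\omega$ be a unit vector. By Sparre Andersen's formula [7, Ch. XII],
$$\alpha_i:=\mathbb P(\omega\cdot G_m<0,\ 1\le m\le i)=\binom{2i}i4^{-i},$$
so $\sum_i\alpha_i=\infty$. Choose $L$ with $\sum_{i=0}^{L-1}\alpha_i\ge4A$. Then choose $\epsilon\in(0,1)$ so small that the events
$$F_i=\{\omega\cdot G_m\le-\epsilon,\ |G_m|\le1/\epsilon,\ 1\le m\le i\}$$
satisfy $\mathbb P(F_i)\ge\alpha_i/2$ for $i\le L$. These probabilities do not depend on $\omega$. Define
$$R_l=\min\big\{2\epsilon^{-3}+l\epsilon/(2L),\ 2r/\sqrt h\big\},$$
so that $R_0=2\epsilon^{-3}$ for large $T$. If $y=|y|\omega$ with $|y|\le R_l$, then on $F_i$, for $1\le m\le i\le l\wedge L$,
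$$|y+G_m|\le\big((R_l-\epsilon)^2+\epsilon^{-2}\big)^{1/2}\le R_l-\epsilon/2\le R_{l-m}.\tag{5.11}$$

*The first ball.* Choose grid points $(j_T,x_T)$ converging to $(t,x)$ with $n_{j_T}(x_T)\to\infty$. By (5.5), $n_{j_T}(x_T+\sqrt h\,y)-1=\mathbb Ef(y+G_1)$ for a bounded function $f\ge0$ depending on $T$. With $b=\mathbb E[G_1f(G_1)]/\mathbb Ef(G_1)$, Jensen's inequality gives
$$\mathbb Ef(y+G_1)=\mathbb E\big[f(G_1)e^{y\cdot G_1-|y|^2/2}\big]\ge\big(n_{j_T}(x_T)-1\big)\,e^{y\cdot b-|y|^2/2}.$$
The set $\{y:y\cdot b\ge0,\ |y|\le2R_0\}$ contains a ball of radius $R_0$. So there are $x_T'\to x$ such that the functions
$$u_l(y):=n_{j_T-l}(x'_T+\sqrt h\,y)$$
satisfy $u_0\ge2A/\alpha_L$ on $\{|y|\le R_0\}$ for large $T$.

*Induction.* Consider those $l\ge0$ with $t_{j_T-l}\ge t-r$. For large $T$, the points with $|y|\le R_l$ lie in $\mathcal K$. We show that $u_l\ge A$ on $\{|y|\le R_l\}$. Suppose this holds for all indices below $l$. By (5.5) and (5.10), for $1\le l'\le l$,
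$$u_{l'}(y)\ge\tfrac12+\mathbb E\big[u_{l'-1}(y+G_1)\mathbf 1_{\{|y+G_1|\le R_{l'-1}\}}\big].$$
Iterating $i=l\wedge L$ times and using (5.11), we obtain for $|y|\le R_l$
$$u_l(y)\ge\frac12\sum_{m=0}^{i-1}\mathbb P(F_m)+\mathbb E\big[u_{l-i}(y+G_i)\mathbf 1_{F_i}\big].$$
If $l\ge L$, the first term is at least $A$. If $l<L$, the second term is at least $(\alpha_L/2)(2A/\alpha_L)=A$. This completes the induction.

Finally, $R_l=2r/\sqrt h$ after $O(h^{-1/2})$ steps, that is, after time $O(\sqrt h)$. So $n\ge A$ on $[t-r,t-\delta]\times\bar B(x,r)$ for large $T$. Since $A$ can be taken arbitrarily large, the lemma follows. ■

**Step 6: the lower bound.** If $t^-_\lambda=0$, the bound follows from (5.7). Otherwise fix $s\in(0,t_\lambda^-)$. By Lemma 5.6 and the continuity of $\rho$, there is a waiting point at some time $t'\in(s,1)$.

By Lemma 5.7 and closedness, each waiting point $(t,x)$ has a cylinder $[t-r,t]\times\bar B(x,r)$ that consists of waiting points. So the waiting points in $D_t$ form an open and closed subset of $D_t$. By (A2), they make up either none or all of it.

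Let $I$ be the set of $t\in(0,1)$ for which they make up all of $D_t$. Then $t'\in I$, and $I$ contains a left neighborhood of each of its points. Also, $I$ is closed in $(0,1)$. Indeed, if $s_m\in I$ tend to $t\in(0,1)$ and $y\in D_t$, then $(s_m,y)$ is a waiting point for large $m$, and hence so is $(t,y)$. It follows that $(0,t']\subset I$.

For $(t,y)\in\mathcal D$ with $t\le s$, apply Lemma 5.7 at $(t+r/2,y)$ with small $r$ and $\delta=r/4$. This shows that
$$n\to\infty\quad\text{uniformly on compact subsets of }\mathcal D\cap\{t\le s\}.\tag{5.12}$$

Let $J=\lfloor sT\rfloor$. Rounding a stopping time $\tau\le s$ up to the grid and capping it at $t_J$ changes its expected payoff by $O(h)$. The chain $X$ is Markov in the Brownian filtration, so (2.1) applies to the rounded time. Together with (5.7) this gives
$$U(s)-Y_0\le\mathbb E\sum_{j<J}q_jg_j^++O(\sqrt h).\tag{5.13}$$

Fix $\eta\in(0,1)$. The points with $t\le s$ are covered by four sets.

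- The set $B_1$ of irregular points has $\pi(B_1)\to0$ by Lemma 5.4.
- The set $B_2=\{t<\eta\text{ or }|x|>1/\eta\}$ has $\pi(B_2)\le\eta+h+d\eta^2$.
- The compact set $B_3=\{\eta\le t\le s,\ |x|\le1/\eta,\ \mu\ge\eta\}\subset\mathcal D$ has $\pi(B_3)\to0$ by (5.8) and (5.12).
- The remaining points are regular and have $\mu<\eta$. By Lemma 5.3(i) and (5.8), they contribute at most $\eta+o(1)$ to the sum in (5.13).

Applying (5.9) to $B_1\cup B_2\cup B_3$, we obtain $\limsup\,(U(s)-Y_0)\lesssim\eta^{1/4}$. Letting $\eta\downarrow0$ and then $s\uparrow t^-_\lambda$ completes the proof of Theorem 4.1. Corollary 4.2(ii) is the case $t_\lambda^-=1$.

## 6. Appendix.

**Signs of centered sums.** The following is a standard fourth moment argument.

**Lemma 6.1.** *Let $S$ be a finite sum of independent centered random variables bounded by $b$ in absolute value, with $\operatorname{Var}S=v>0$. Then*
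$$\min\{\mathbb P(S<0),\mathbb P(S>0)\}\ge\frac{\mathbb ES^+}{2\sqrt{3v+b^2}}\ge\frac v{4(3v+b^2)}.$$

*Proof.* We have $\mathbb ES^4\le3v^2+b^2v$, and Hölder's inequality gives $v\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$. Hence $\mathbb ES^+=\mathbb ES^-\ge v/(2\sqrt{3v+b^2})$. Combine this with $(\mathbb ES^\pm)^2\le v\,\mathbb P(\pm S>0)$. ■

**Decoupling of Brownian scales.** Nelson's hypercontractivity theorem [13] states that the Ornstein–Uhlenbeck operator with correlation at most $1/\sqrt3$ is a contraction from $L^2$ to $L^4$ of the standard Gaussian measure, in every dimension. Equivalently,
$$\big\|\mathbb E[f(W_t)\mid W_s]\big\|_4\le\|f(W_t)\|_2,\qquad0<3s\le t.\tag{6.1}$$
We need the following consequence, a version of the checkerboard estimate of [8].

**Lemma 6.2.** *Let $0<u_m\le v_m$ for $1\le m\le L$, with $u_{m+1}\ge3v_m$. Let $F_m\in[0,1]$ be measurable with respect to $(W_t)_{u_m\le t\le v_m}$. Then $\mathbb E\prod_mF_m\le\prod_m(\mathbb EF_m)^{1/4}$.*

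*Proof.* Put $\varphi_m=\mathbb E[\prod_{l\ge m}F_l\mid W_{u_m}]$ and $\varphi_{L+1}=1$. By the Markov property,
$$\varphi_m=\mathbb E\big[F_m\,\mathbb E[\varphi_{m+1}\mid W_{v_m}]\,\big|\,W_{u_m}\big].$$
Hölder's inequality and (6.1) give $\|\varphi_m\|_2\le\|F_m\|_4\|\varphi_{m+1}\|_2$. Iterate, and use $F_m^4\le F_m$. ■

## REFERENCES

[1] D. G. Aronson and H. F. Weinberger, *Multidimensional nonlinear diffusion arising in population genetics*, Adv. Math., 30 (1978), pp. 33–76.

[2] M. G. Azar, R. Munos, and H. J. Kappen, *Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model*, Mach. Learn., 91 (2013), pp. 325–349.

[3] D. Belomestny, M. Ladkau, and J. Schoenmakers, *Multilevel simulation based policy iteration for optimal stopping – convergence and complexity*, SIAM/ASA J. Uncertain. Quantif., 3 (2015), pp. 460–483.

[4] C. Bender and J. Schoenmakers, *An iterative method for multiple stopping: convergence and stability*, Adv. in Appl. Probab., 38 (2006), pp. 729–749.

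[5] A. Della Vecchia and D. Filipović, *Error propagation in dynamic programming: from stochastic control to American option pricing*, arXiv:2509.20239, (2025).

[6] A.-m. Farahmand, C. Szepesvári, and R. Munos, *Error propagation for approximate policy and value iteration*, in Advances in Neural Information Processing Systems 23, 2010.

[7] W. Feller, *An Introduction to Probability Theory and Its Applications, Vol. II*, Wiley, New York, second ed., 1971.

[8] F. Guerra, L. Rosen, and B. Simon, *The $P(\phi)_2$ Euclidean quantum field theory as classical statistical mechanics*, Ann. of Math., 101 (1975), pp. 111–259.

[9] A. Hansson and B. Wahlberg, *Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems*, arXiv:2605.22965, (2026).

[10] R. A. Howard, *Dynamic Programming and Markov Processes*, Technology Press of M.I.T. and Wiley, 1960.

[11] A. Kolodko and J. Schoenmakers, *Iterative construction of the optimal Bermudan stopping time*, Finance Stoch., 10 (2006), pp. 27–49.

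[12] P. Koskela and S. Rohde, *Hausdorff dimension and mean porosity*, Math. Ann., 309 (1997), pp. 593–609.

[13] E. Nelson, *The free Markoff field*, J. Funct. Anal., 12 (1973), pp. 211–227.

[14] M. J. Osborne and A. Rubinstein, *Games with procedurally rational players*, Amer. Econ. Rev., 88 (1998), pp. 834–847.

[15] D. Russo, A. Zeevi, and T. Zhang, *Learning to stop with surprisingly few samples*, arXiv:2102.10025, (2021).

[16] D. Russo and J. Zou, *How much does your data exploration overfit? Controlling bias via information usage*, IEEE Trans. Inform. Theory, 66 (2020), pp. 302–323.

[17] Z. Wang and Z. Zhou, *Increasing-cap policy iteration for multidimensional optimal stopping*, arXiv:2612.36162, (2026).
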